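# How Far Can a Tikhonov Layer See? The Sharp Reach of Node-wise Importance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Tikhonov layer of Tremblay, Ricaud and Bianchi propagates features with $R=(p(L)+Q)^{-1}Q$, where $p$ is a positive polynomial and the diagonal matrix $Q$ is produced by an arbitrary network. We ask how far the best choice of $Q$ can carry information. For every monotone $p$, we determine the largest decay length of $R$ over all graphs and all $Q$, up to a factor depending only on the degree of $p$. With constant scores, this length is set by the inverse function of the filter. With node-wise scores, it also involves the second iterate of that inverse. For $p(\lambda)=\varepsilon+\lambda^2$, constant scores reach $\varepsilon^{-1/4}$ hops, condition-number bounds allow $\varepsilon^{-1/2}$, and the true reach is $\varepsilon^{-3/8}$. For $\varepsilon+\lambda^k$ the exponent is $(k^2-k+1)/(2k^2)$. The upper bound needs no assumption on degrees, growth or curvature. It is attained on unweighted graphs by *raising* the scores of bottleneck nodes.

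## 1 Introduction

Graph neural networks often struggle to use distant information [1]. The Tikhonov layer [2] replaces a stack of local updates by one global operator,

$$R=(p(L)+Q)^{-1}Q .$$

Here $L$ is the normalized Laplacian, $p$ has degree at most $K$ and is positive on $[0,2]$, and $Q=\mathrm{diag}(q_i)$ holds positive node-importance scores. By [2, Proposition 3.5], the entries of $R$ decay over a length at most $K\sqrt\kappa/2$, where $\kappa$ is the condition number of $I+Q^{-1/2}p(L)Q^{-1/2}$. Small scores can make $\kappa$ arbitrarily large. This suggests that the network producing $Q$ can obtain any range by lowering some of them.

**Research questions.** For a given filter, what range can the scores actually produce? Can node-wise scores reach farther than constant scores do on any graph? If so, which scores do it?

**Proposed contribution.** Scale an increasing filter so that $p=\varepsilon+f$ with $f(0)=0$ and $f(2)=2$, and put

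$$\mu=f^{-1}(\varepsilon),\qquad \nu=f^{-1}(\mu).$$

We prove that the largest decay length has order

$$\frac1{\sqrt\mu}\ \text{ for constant scores},\qquad \sqrt{\frac{\mu}{\varepsilon\nu}}\ \text{ for node-wise scores}.$$

The filter therefore sets a ceiling that no choice of $Q$ can exceed. For filters that are flat at their minimum, this ceiling is polynomially higher than the range of constant scores.

**Additional properties.** In our extremal example, nodes at the stated distance have a total influence of order one, so the effect is not confined to a negligible tail. Decreasing (heterophilic) filters obey the same law. For filters whose minimum lies well inside the spectrum, the reach has order $\sqrt{\max p/\min p}$.

## 2 Related works

**Decay of matrix inverses.** The bound in [2] comes from Demko, Moss and Smith [3]. Polynomial approximation also handles general functions of one sparse matrix [4], and can exploit its eigenvalue distribution [5]. This is enough for $Q=qI$. For general $Q$, combining [3] with a diagonal scaling gives Proposition 3.1 below, the best bound uniform in the graph and in $Q$ that we know how to obtain from earlier work. Our theorem improves it by a power of the condition number for filters such as $\varepsilon+\lambda^k$, $k\ge2$.

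**Decay in the presence of a potential.** For second-order operators, estimates uniform in a nonnegative potential follow from the methods of Combes–Thomas [6] and Agmon; see [7, 8] for graphs. Their higher-order versions use weights with several controlled derivatives [9]. On manifolds, the standard constructions of such weights assume curvature bounds [10, 11]. Our lower bound shows that the Euclidean decay length is false on general graphs. In the membrane model, pinning nodes of the lattice bi-Laplacian creates exponential decay [12]. In our examples, pinning slows it down.

**Range of graph networks.** Bianchi [13] distinguishes the support of an architecture from the range it realizes, and measures both for trained models that include the Tikhonov layer. We bound the range of the exact layer over all possible scores.

**Borrowed techniques.** Deriving geometric decay from a stable splitting is an idea from domain decomposition [14, 15]. The test function in Lemma A.3 follows the theory of elliptic equations with $L^1$ data [16]. Lemma A.4 uses the Metropolis chain [17], and Lemma A.6 includes a weak form of the Bernstein inequality for rational functions [18].

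## 3 Methodology

Graphs are finite and undirected, with nonnegative weights and no isolated nodes. Loops are allowed, which does not affect the results (Lemma A.1). The hop distance is $d$. A *filter* is a polynomial of degree at most $K$ that is positive on $[0,2]$, and $\kappa_p=\max_{[0,2]}p/\min_{[0,2]}p$. Multiplying $p$ and $Q$ by the same constant leaves $R$ unchanged, so we drop the normalization $p<1$ of [2].

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$. Proofs are in Appendix A.

### 3.1 Theoretical properties

**Definition (Reach).** The *reach* $\ell(p)$ is the infimum of all $\ell>0$ such that

$$\sup_{\mathcal G,\,Q,\,i,\,j}\ |R_{ij}|\,e^{d(i,j)/\ell}<\infty ,$$

where $i,j$ lie in the same component of the graph $\mathcal G$. The *homogeneous reach* $\ell_{\rm hom}(p)$ is defined in the same way, with $Q$ restricted to positive multiples of $I$.

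**Proposition 3.1 (Baseline).** Every filter satisfies $\ell(p)\le K\sqrt{\kappa_p}/2$.

Lowering the scores thus cannot remove the decay. Unbounded range requires $\kappa_p\to\infty$.

Now let $p$ be monotone on $[0,2]$ with $\kappa_p\ge2$. If it is decreasing, replace it by $p(2-\lambda)$ in the following definitions. Scale it so that $p=\varepsilon+f$ with $f(0)=0$ and $f(2)=2$. Then $0<\varepsilon\le2$, $\kappa_p\asymp1/\varepsilon$, and $f$ is a bijection of $[0,2]$. Define $\mu$, $\nu$ and $\Lambda$ by

$$f(\mu)=\varepsilon,\qquad f(\nu)=\mu,\qquad \Lambda=\sqrt{\frac{\mu}{\varepsilon\nu}} .$$

**Theorem 3.2 (Reach of monotone filters).** For every such filter,

$$1+\ell_{\rm hom}(p)\asymp\mu^{-1/2},\qquad 1+\ell(p)\asymp\Lambda .$$

Moreover:

(i) For every graph, every $Q$, every signal $x$ supported in a set $S$, and every $t\ge1$,

$$\Big(\sum_{i:\,d(i,S)\ge t}(Rx)_i^2\Big)^{1/2}\le C\sqrt{\kappa_p}\;e^{-ct/\Lambda}\,\|x\|_2 .$$

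(ii) There are a simple unweighted graph, a matrix $Q$ with at most two distinct scores, and a node $i$ such that

$$\sum_{j:\,d(i,j)\ge c\Lambda}|R_{ij}|\ge c .$$

The gain from node-wise scores can be read off the plot of the filter. Its square has order $\frac{f(\nu)/\nu}{f(\mu)/\mu}$, the growth of the secant slope of $f$ between $\mu$ and $\nu$.

**Proposition 3.3 (Interior minimum).** If a filter attains its minimum over $[0,2]$ at $b\in(0,2)$, then

$$\sqrt{b(2-b)\,\kappa_p}\ \lesssim\ 1+\ell(p)\ \lesssim\ \sqrt{\kappa_p}.$$

For band-pass responses centered away from the ends of the spectrum, the baseline is therefore sharp, however flat the minimum is.

### 3.2 The extremal graph

Take $n\asymp\nu^{-1/2}$ and $N\asymp1/(\mu n)$. A *block* is a sequence of $n$ layers of $N$ nodes. Arrange many blocks in a ring, separated by single nodes called *junctions*, and join consecutive layers completely. Give the junctions score $1+\varepsilon$ and all other nodes score $\varepsilon$.

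The following heuristic explains the formula. A signal that is nearly constant on each block, with alternating signs, vanishes at the junctions. Its frequency is about $\mu$, so it costs about $\varepsilon$ per unit mass.

Suppose its amplitude changes by a fraction $\delta$ from one block to the next. Either a junction is out of balance, at cost $\mu\delta^2$, or a block bends at frequency $\nu$, at cost $f(\nu)\delta^2=\mu\delta^2$. The minimizer therefore loses only $\delta\approx\sqrt{\varepsilon/\mu}$ per block, and persists over $n/\delta\approx\Lambda$ hops.

## 4 Examples

**Power filters.** For $p=\varepsilon+\lambda^k$ with $\varepsilon\le1$, we have $\mu\asymp\varepsilon^{1/k}$ and $\nu\asymp\varepsilon^{1/k^2}$. Hence

$$1+\ell(p)\asymp\varepsilon^{-(k^2-k+1)/(2k^2)} .$$

The table lists the exponents of $1/\varepsilon$.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
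| Constant scores | 1/2 | 1/4 | 1/6 | 1/8 | 1/10 |
| **Node-wise scores** | **1/2** | **3/8** | **7/18** | **13/32** | **21/50** |
| Proposition 3.1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

The node-wise exponent is smallest at $k=2$. Beyond that, flattening the filter shortens the homogeneous reach but lengthens the node-wise reach.

**The most local monotone filter.** Every monotone filter of degree at most $K$ satisfies

$$1+\ell(p)\gtrsim\kappa_p^{K/(4K-2)} .$$

Indeed, Lemma A.2 gives $\Lambda^2\gtrsim\max(1/\mu,\ \mu^{1-1/K}/\varepsilon)\ge\varepsilon^{-K/(2K-1)}$. The order is attained by $p=\varepsilon+\varepsilon^{(K-1)/(2K-1)}\lambda+\lambda^K$, for which $\mu\asymp\varepsilon^{K/(2K-1)}$ and $\nu\asymp\varepsilon^{1/(2K-1)}$. For instance, adding $\varepsilon^{1/3}\lambda$ to $\varepsilon+\lambda^2$ lowers the exponent from $3/8$ to $1/3$.

## 5 Concluding remarks

The filter of a Tikhonov layer caps its range, and for monotone filters the cap is now known up to a factor depending on the degree. The extremal example also matters for interpretation. It is obtained from $Q=\varepsilon I$ by raising a few scores, so a bright spot in an importance map may be what allows long-range transmission.

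Our results concern the exact operator in the worst case. They do not predict which scores training selects, and we report no experiments. We have not optimized the dependence on $K$. The sharp order also remains open for non-monotone filters whose minimum lies at or near an end of the spectrum.

## A Proofs

### A.1 Preliminaries

Let $w_{ij}$ be the weights, $m_i=\sum_jw_{ij}$, $T_{ij}=w_{ij}/m_i$ and $\Delta=I-T$. Inner products and the norms $\|\cdot\|$, $\|\cdot\|_1$ are those of $L^2(m)$ and $L^1(m)$. The isometry $u\mapsto(\sqrt{m_i}\,u_i)$ carries $\Delta$ to $L$ and commutes with diagonal matrices, so we work with $P=p(\Delta)$. Put

$$\mathcal E(u)=\langle u,\Delta u\rangle=\tfrac12\sum_{i,j}w_{ij}|u_i-u_j|^2,\qquad \mathrm{Lip}(u)=\max_{w_{ij}>0}|u_i-u_j| .$$

*Proof of Proposition 3.1.* Let $B=(\min p)I+Q$. The matrix $M=B^{-1/2}(P+Q)B^{-1/2}$ has spectrum in $[1,\kappa_p]$. By Chebyshev approximation, as in [3], some polynomial in $M$ of degree less than $k$ is within $2e^{-2k/\sqrt{\kappa_p}}$ of $M^{-1}$ in norm. Substitute it in $R=I-B^{-1/2}M^{-1}B^{-1/2}P$. The resulting matrix vanishes beyond $kK$ hops and is within $2\kappa_pe^{-2k/\sqrt{\kappa_p}}$ of $R$. ∎

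**Lemma A.1.** Forbidding loops, or replacing $p(\lambda)$ by $p(2-\lambda)$, changes neither $\ell$, nor $\ell_{\rm hom}$, nor the validity of Theorem 3.2(i).

*Proof.* The bipartite double cover joins $(i,0)$ to $(j,1)$ with weight $w_{ij}$, and has no loops. With lifted scores, its layer acts on lifted signals as $R$ does. The projection does not increase distances. So it suffices to consider bipartite graphs. On those, changing signs on one side conjugates $L$ to $2I-L$ and fixes $Q$. ∎

The examples for Theorem 3.2(ii) will be bipartite. In proving the theorem we may therefore assume that $p=\varepsilon+f$ is increasing. Write $f(\lambda)=\sum_{j=1}^Ka_j\lambda^j$.

**Lemma A.2.** For $\lambda\in[0,2]$ and $0<x\le y\le2$,

$$f(\lambda)\asymp\sum_j|a_j|\lambda^j,\qquad \frac yxf(x)\lesssim f(y)\lesssim\Big(\frac yx\Big)^Kf(x),\tag{1}$$

$$\varepsilon\lesssim\mu\lesssim\nu\lesssim\mu^{1/K},\qquad \Lambda^2\gtrsim\frac1\mu,\qquad \frac\varepsilon\mu\,\lambda\lesssim p(\lambda).\tag{2}$$

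*Proof.* The polynomial $t\mapsto f(t\lambda)$ has supremum norm $f(\lambda)$ on $[0,1]$. Equivalence of norms in degree at most $K$ gives the first claim of (1), which implies the second.

Taking $y=2$ gives $\lambda^K\lesssim f(\lambda)\lesssim\lambda$, hence the first claim of (2). The second claim reads $\mu^2\gtrsim\varepsilon\nu$. It follows from (1) if $\nu\ge\mu$, and from $\varepsilon\lesssim\mu$ otherwise. For the third, use $p\ge\varepsilon$ when $\lambda\le\mu$, and (1) when $\lambda\ge\mu$. ∎

### A.2 Upper bounds

We will cut off any signal over $O(\Lambda)$ hops while increasing its energy by at most a constant factor. The cut-off is multiplication by a bounded function, so it is harmless for every diagonal $Q$. That function is allowed to depend on the signal.

**Lemma A.3 (Smoothing).** On any graph, let $\mathrm{Lip}(\phi)\le1$ and $s>0$. There is $\psi$ with

$$\|\psi-\phi\|_\infty\lesssim s,\qquad \langle\psi,\Delta^j\psi\rangle\lesssim s^{2-2j}\sum_im_i\quad(1\le j\le K).$$

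*Proof.* Normalize $\sum_im_i=1$. We first show that every $u\neq0$, with $v=\Delta^{K-1}u$, satisfies

$$\sum_{i,j}w_{ij}|v_i-v_j|\lesssim s\|\Delta^Ku\|_1+s^{1-2K}\|u\| .\tag{3}$$

Set $\alpha=s^2\|\Delta v\|_1+s^{2-2K}\|u\|$ and $y=v/\alpha$.

*Step 1: a moment of $y$.* For $t>0$, the Markov operator $J=(I+t\Delta)^{-1}$ contracts $L^1(m)$, and $I-J^K=t(J+\dots+J^K)\Delta$. Together with the spectral theorem, this gives

$$\|v-J^Kv\|_1\le Kt\|\Delta v\|_1,\qquad \|J^Kv\|\le t^{1-K}\|u\| .$$

For $x\ge1$ choose $t=s^2x^{-1/(2K)}$. The inequalities of Markov and Chebyshev yield

$$m\{|y|>2x\}\le Kx^{-1-1/(2K)}+x^{-1-1/K}.$$

Hence $\sum_im_i|y_i|^{1+\beta}\lesssim1$ for $\beta=1/(4K)$.

*Step 2: the gradient of $y$.* The function $F(x)=\int_0^x(1+|r|)^{-1-\beta}dr$ is bounded by $1/\beta$. Therefore

$$\frac12\sum_{i,j}\frac{w_{ij}(y_i-y_j)^2}{(1+|y_i|+|y_j|)^{1+\beta}}\le\langle\Delta y,F(y)\rangle\le\frac{\|\Delta y\|_1}{\beta}\le\frac1{\beta s^2}.$$

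Cauchy–Schwarz and Step 1 give $\sum w_{ij}|y_i-y_j|\lesssim1/s$, which is (3).

*Step 3: duality.* Since $\langle\Delta^K\phi,u\rangle=\frac12\sum w_{ij}(\phi_i-\phi_j)(v_i-v_j)$, inequality (3) gives

$$\langle\Delta^K\phi,u\rangle\le Cs\|\Delta^Ku\|_1+Cs^{1-2K}\|u\|\quad\text{for all }u .$$

The right side is the support function of the compact convex set

$$\{\Delta^K\xi+h:\ \|\xi\|_\infty\le Cs,\ \|h\|\le Cs^{1-2K}\}.$$

So $\Delta^K\phi$ lies in this set. For the corresponding $\xi$, the function $\psi=\phi-\xi$ satisfies $\|\Delta^K\psi\|\lesssim s^{1-2K}$.

Finally, split $\langle\psi,\Delta^j\psi\rangle$ at the eigenvalue $s^{-2}$. Above it, use $\lambda^j\le s^{4K-2j}\lambda^{2K}$. Below it, the contribution is at most $2s^{2-2j}\mathcal E(\phi)+2s^{-2j}\|\xi\|^2$. Both parts are $O(s^{2-2j})$. ∎

Given a real signal $z$ with no zero entry, define an auxiliary graph by $\tilde w_{ij}=w_{ij}\min(z_i^2,z_j^2)$ for $i\ne j$. Add loops so that its degrees are $\tilde m_i=m_iz_i^2$. Its total mass is $\|z\|^2$, its inner product is $\langle u,v\rangle_\sim=\langle zu,zv\rangle$, and its Laplacian is

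$$(\tilde\Delta u)_i=\sum_jT_{ij}\rho_{ij}(u_i-u_j),\qquad \rho_{ij}=\min(1,z_j^2/z_i^2).$$

**Lemma A.4 (Product rule).** If $\mathrm{Lip}(\eta)\le\delta$ and $1\le j\le K$, then

$$\langle\eta z,\Delta^j(\eta z)\rangle\lesssim\|\eta\|_\infty^2\langle z,\Delta^jz\rangle+\langle\eta,\tilde\Delta^j\eta\rangle_\sim+\delta^2\mathcal E(z).$$

*Proof.* For any functions $h,y$,

$$\big(\Delta(hy)-h\Delta y\big)_i=\sum_lT_{il}(h_i-h_l)y_l .$$

This has norm at most $\mathrm{Lip}(h)\|y\|$. Also $(1-\rho_{il})|z_i|\le2|z_i-z_l|$, so $|z_l-\rho_{il}z_i|\le3|z_i-z_l|$. Taking $y=z$ and subtracting $z\tilde\Delta h$, we obtain

$$\|\Delta(hz)-h\Delta z-z\tilde\Delta h\|\lesssim\mathrm{Lip}(h)\,\mathcal E(z)^{1/2}.\tag{4}$$

We claim that for $1\le k\le K$,

$$\Delta^k(\eta z)=\eta\Delta^kz+z\tilde\Delta^k\eta+r_k,\qquad\|r_k\|\lesssim\delta\,\mathcal E(z)^{1/2}.\tag{5}$$

The case $k=1$ is (4). For the induction, note that $\|\Delta^kz\|\lesssim\mathcal E(z)^{1/2}$ and $\|\tilde\Delta^k\eta\|_\infty\lesssim\delta$, and apply $\Delta$ to (5). In the first term, commuting $\Delta$ with $\eta$ costs at most $\delta\|\Delta^kz\|$. In the second, use (4) with $h=\tilde\Delta^k\eta$ and absorb $h\Delta z$ in the remainder. This proves (5), and taking norms settles even $j$.

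For odd $j$ we use two inequalities:

$$\mathcal E(hy)\le2\|h\|_\infty^2\mathcal E(y)+\mathrm{Lip}(h)^2\|y\|^2,\qquad \mathcal E(hz)\le2\|h\|_\infty^2\mathcal E(z)+2\langle h,\tilde\Delta h\rangle_\sim .$$

Both follow from $h_iy_i-h_ly_l=h_l(y_i-y_l)+y_i(h_i-h_l)$. For the second, orient each edge so that $|z_i|\le|z_l|$.

The second inequality with $h=\eta$ is the case $j=1$. For $j=2k+1\ge3$, take $\mathcal E$ of (5). Apply the first inequality to $\eta\Delta^kz$, the second to $z\tilde\Delta^k\eta$, and use $\mathcal E(r_k)\le2\|r_k\|^2$. ∎

**Lemma A.5 (Cut-off).** Let $r=\lceil\Lambda\rceil+K$. For every real signal $z$ and every set $S$ there is $\eta$ with $\eta=1$ on $S$, $\eta=0$ at distance at least $5r$ from $S$, and

$$\|\eta\|_\infty\lesssim1,\qquad\langle\eta z,P(\eta z)\rangle\lesssim\langle z,Pz\rangle .$$

*Proof.* By approximation and compactness, we may assume that $z$ has no zero entry. Put $s=\nu^{-1/2}$, so that $1\lesssim s\lesssim r$ by (2). With $d_i=d(i,S)$, let

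$$\phi_i=\min\{r,(3r-d_i)_+\},\qquad\chi_i=\min\{1,\ d_i/r,\ (5-d_i/r)_+\}.$$

Apply Lemma A.3 to $\phi$ on the auxiliary graph of $z$, and set

$$\eta=\frac{\phi+\chi(\psi-\phi)}{r}.$$

This function has the required values, $\|\eta\|_\infty\lesssim1$, and $\mathrm{Lip}(\eta)\lesssim s/r$.

For even $j$, let $\nabla_j=\tilde\Delta^{j/2}$. For odd $j$, let $\nabla_ju$ be the differences of $\tilde\Delta^{(j-1)/2}u$ along oriented edges. Then $\langle u,\tilde\Delta^ju\rangle_\sim$ is the squared norm of $\nabla_ju$ for the measure $\tilde m$ or $\tilde w/2$, whose mass is at most $\|z\|^2$.

For $1\le j\le K$, the operator $\nabla_j$ kills constants, uses values within $K$ hops, and has bounded absolute row sums. In particular, $\nabla_j\phi$ is supported where $\chi=1$ (on an edge, evaluate $\chi$ at its origin). Since $\mathrm{Lip}(\chi)\le1/r$ and $\|\psi-\phi\|_\infty\lesssim s$, we have pointwise

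$$r\nabla_j\eta=\nabla_j\phi+\chi\nabla_j(\psi-\phi)+O(s/r)=\chi\nabla_j\psi+O(s/r).$$

Hence $\langle\eta,\tilde\Delta^j\eta\rangle_\sim\lesssim(s^{2-2j}r^{-2}+s^2r^{-4})\|z\|^2$. Multiply Lemma A.4 by $|a_j|$, sum over $j$, and use (1):

$$\langle\eta z,P(\eta z)\rangle\lesssim\langle z,Pz\rangle+\frac{s^2}{r^2}\Big(f(\nu)\|z\|^2+\frac{\|z\|^2}{r^2}+\mathcal E(z)\Big).$$

Now $s^2/r^2\le\varepsilon/\mu$, $f(\nu)=\mu$ and $r^{-2}\lesssim\mu$. The last term is therefore $\lesssim\varepsilon\|z\|^2+(\varepsilon/\mu)\mathcal E(z)$, which is $\lesssim\langle z,Pz\rangle$ by (2). ∎

*Proof of Theorem 3.2(i).* Let $H=P+Q$ and $\|u\|_H^2=\langle u,Hu\rangle$. Since $Q$ is diagonal, Lemma A.5 gives $\|\eta z\|_H\le C_0\|z\|_H$, with $C_0\ge2$ depending only on $K$.

Write $Rx=x-z^0$, where $z^0=H^{-1}Px$. Since $H\succeq P$, we have $\|z^0\|_H^2\le\langle x,Px\rangle\le p(2)\|x\|^2$. Let $S_k$ be the set of nodes within $K+k(5r+K)$ hops of $S$. We construct signals $z^k$ that agree with $z^0$ outside $S_k$ and such that $Hz^k$ is supported in $S_k$. The signal $z^0$ has these properties.

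Given $z^k$, take the cut-off $\eta$ for $(z^k,S_k)$ and put $z^{k+1}=z^k-C_0^{-2}\eta z^k$. Both properties persist. As $\eta=1$ on the support of $Hz^k$, we have $\langle\eta z^k,Hz^k\rangle=\|z^k\|_H^2$. Expanding the square gives

$$\|z^{k+1}\|_H^2\le(1-C_0^{-2})\|z^k\|_H^2 .$$

Since $H\succeq\varepsilon I$, it follows that $\|z^k\|^2\le\kappa_p(1-C_0^{-2})^k\|x\|^2$. Finally, $Rx=-z^0$ outside $S$, and $Rx=-z^k$ outside $S_k$. As $r\lesssim\Lambda$, this proves (i), and with it $1+\ell(p)\lesssim\Lambda$. ∎

*Proof that $\ell_{\rm hom}(p)\lesssim\mu^{-1/2}$.* This is the classical argument of [4]. Let $x=1-\cos\theta$ and $\zeta=1-\cos(\theta+\mathrm iy)$, with $\theta$ real and $|y|\le\delta\sqrt\mu$. For small $\delta$,

$$|\zeta-x|\lesssim|y|\sqrt x+y^2\lesssim\delta(x+\mu),\qquad |p(\zeta)-p(x)|\lesssim\delta\sum_j|a_j|(x+\mu)^j\lesssim\delta\,p(x).$$

Fix $\delta=\delta(K)$ so that $\operatorname{Re}p(\zeta)>0$. Then $q/(p(1-\cos\theta)+q)$ is analytic and bounded by $1$ on the strip, for every $q>0$. Its $k$-th Fourier coefficient is thus at most $e^{-\delta\sqrt\mu|k|}$. These coefficients expand $R$ in Chebyshev polynomials of $I-L$. The $k$-th such polynomial has norm at most $1$ and vanishes beyond $k$ hops, which gives the claim. ∎

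### A.3 Lower bounds

Consider a weighted path on $\mathbb Z$, possibly with loops, whose weights and scores have period $\tau$. Its *rings* are its quotients by a multiple of the period. Let $\Delta_\theta$ be $\Delta$ acting on functions with $u_{i+\tau}=e^{\mathrm i\theta}u_i$, with inner products taken over one period. Let $\mathbf e$ be the unit vector supported on $\tau\mathbb Z$ with $\mathbf e_0>0$, and define

$$g(\theta)=q_0\,\langle\mathbf e,(p(\Delta_\theta)+Q)^{-1}\mathbf e\rangle\in[0,1].$$

**Lemma A.6.** Suppose $|g(\theta_0+t)-g(\theta_0)|\ge c_0$, where $0<t\le\pi$ and $c_0\gtrsim1$. Then $\tau+\ell(p)\gtrsim\tau/t$, and the same holds for $\ell_{\rm hom}$ if $Q$ is constant. Moreover, on all long enough rings, the nodes $j\in\tau\mathbb Z$ with $d(0,j)\ge c\tau/t$ satisfy $\sum_j|R_{0j}|\ge c$.

*Proof.* By the discrete Fourier transform, $R_{0,k\tau}$ is a Riemann sum for the Fourier coefficient $\hat g(k)$. It converges to $\hat g(k)$ as the ring grows.

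Write $\Delta_\theta=A+e^{\mathrm i\theta}E+e^{-\mathrm i\theta}E^*$ with $E$ of rank one. The range of $p(\Delta_\theta)-p(A)$ lies in the sum of the ranges of $A^jE$ and $A^jE^*$ for $0\le j<K$. So in a suitable fixed basis, at most $2K$ rows of $p(\Delta_\theta)+Q$ depend on $\theta$. By Cramer's rule, $g$ is a rational function of $\zeta=e^{\mathrm i\theta}$ of degree at most $4K^2$.

Let $\ell'$ exceed the relevant reach and put $a=\min(1,\tau/\ell')$. The decay of $\hat g$ shows that $g$ has no pole in $e^{-a}<|\zeta|<e^a$. Multiply $g$ by the Blaschke factors of its poles in the unit disc. By the maximum principle, the product is bounded by $1$ there. On $e^{-a/2}\le|\zeta|\le1$, each factor has modulus at least

$$\frac{e^{-a/2}-e^{-a}}{1-e^{-3a/2}}\ge\frac14 .$$

By reflection, $|g|\le4^{4K^2}$ on $|\operatorname{Im}\theta|\le a/2$. Cauchy's estimate gives $c_0\lesssim t/a$, which is the first claim.

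Let $\Sigma=\sum_{|k|>c_0/(4t)}|\hat g(k)|$. Then $g$ is within $\Sigma$ of a trigonometric polynomial of degree at most $c_0/(4t)$. Bernstein's inequality gives $c_0\le2\Sigma+\frac{c_0}4(1+\Sigma)$, so $\Sigma\ge c_0/3$. Convergence of finitely many entries gives the second claim. ∎

*Proof of the lower bounds in Theorem 3.2.* First take the unweighted path with $\tau=1$ and $Q=\varepsilon I$. Then $g(\theta)=\varepsilon/(2\varepsilon+f(1-\cos\theta))$. It equals $1/2$ at $0$, and $1/3$ where $1-\cos\theta=\mu$. Lemma A.6 gives

$$1+\ell_{\rm hom}(p)\gtrsim\mu^{-1/2},\tag{6}$$

and also statement (ii) with $\mu^{-1/2}$ in place of $\Lambda$.

Now take the graph and scores of Section 3.2, with an even number of blocks and

$$n=\lceil\nu^{-1/2}\rceil+1,\qquad N=\lceil1/(\mu n)\rceil,\qquad\omega=1/N .$$

By (2), $\mu n^2\lesssim1$. Hence $\omega\asymp\mu n$ and $\omega n\asymp\mu/\nu\lesssim1$.

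On functions constant on layers, $\Delta$ and $Q$ act as on a weighted ring of period $\tau=n+1$. Its junctions are $\tau\mathbb Z$, the edges touching them have weight $\omega$, and all other edges have weight $1$. Distances and entries of $R$ between junctions are the same in both graphs. The rank-one update formula gives

$$g=(1+\varepsilon)\frac{\Gamma}{1+\Gamma},\qquad\Gamma(\theta)=\langle\mathbf e,(p(\Delta_\theta)+\varepsilon)^{-1}\mathbf e\rangle .\tag{7}$$

*Step 1: $\Gamma(\pi)\le C_1$.* The antiperiodic functions with $u_{-i}=u_i$ form an invariant subspace containing $\mathbf e$. On this subspace $u_{\tau-i}=-u_i$. Cauchy–Schwarz along a block gives

$$4|u_i|^2\le n\,\mathcal E(u)\qquad(1\le i\le n).$$

Also $m_0|u_0|^2\le4\mathcal E(u)+4\omega|u_1|^2$. Thus $\|u\|^2\lesssim n^2\mathcal E(u)$, and the spectral measure $\sigma$ of $\mathbf e$ is supported in $[c\nu,2]$.

Since $(Tu)_0=u_1$, we have $|\langle T\mathbf e,u\rangle|^2=2\omega|u_1|^2\le\frac{\omega n}2\mathcal E(u)$. Maximizing over $u$ in the subspace gives

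$$\int\frac{(1-\lambda)^2}{\lambda}\,d\sigma(\lambda)\le\frac{\omega n}2\lesssim\frac\mu\nu .$$

By (1), $p(\lambda)\gtrsim\mu\lambda/\nu$ on $[c\nu,2]$, so $\int_{\lambda\le1/2}d\sigma/p\lesssim1$. For $\lambda>1/2$ we have $p\gtrsim1$. This proves Step 1.

*Step 2: $\Gamma(\pi+t)\gtrsim\mu t^2/\varepsilon$ for $0<t\le\pi$.* Let $h$ be the positive unit ground state of $\Delta$ on $\{1,\dots,n\}$ with zero boundary values, and let $\lambda_1$ be its eigenvalue. Testing with a constant gives $\lambda_1\le2\omega/n\le2\mu$. So $p(\lambda_1)\lesssim\varepsilon$ by (1).

Since $\Delta h\ge0$ on the block, the fluxes $w_{i,i+1}(h_{i+1}-h_i)$ decrease from their initial value $\omega h_1$. Hence $\max h\le(1+\omega n)h_1\lesssim h_1$, and $h_1^2\gtrsim1/n$. By symmetry, $h_n=h_1$.

Extend $h$ quasi-periodically with $\theta=\pi+t$. Then

$$\Delta_\theta h=\lambda_1h-\gamma\,\mathbf e,\qquad|\gamma|^2=2\omega h_1^2\cos^2(\theta/2)\gtrsim\mu t^2 .$$

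Since $h\perp\mathbf e$, the spectral measure $\sigma_h$ of $h$ has mean $\lambda_1$ and variance $|\gamma|^2$. It lives on $[0,2]$, so

$$\int(\lambda_1-\lambda)_+\,d\sigma_h=\frac12\int|\lambda-\lambda_1|\,d\sigma_h\ge\frac{|\gamma|^2}4 .$$

Using $\gamma\mathbf e=(\lambda_1-\Delta_\theta)h$, the monotonicity of $p$ and Cauchy–Schwarz,

$$|\gamma|^2\,\Gamma(\theta)=\int\frac{(\lambda_1-\lambda)^2}{p(\lambda)+\varepsilon}\,d\sigma_h\ge\frac{|\gamma|^4}{16\,(p(\lambda_1)+\varepsilon)} .$$

This proves Step 2.

*Step 3: conclusion.* Let $t=C_2\sqrt{\varepsilon/\mu}$ with $C_2$ large. If $t\le\pi$, Step 2 gives $\Gamma(\pi+t)\ge2C_1+1$. By (7) and Step 1, $g(\pi+t)-g(\pi)\ge1/(2+2C_1)$. Lemma A.6 now gives (ii) and $\tau+\ell(p)\gtrsim\tau/t\asymp\Lambda$. Since $\tau\lesssim\mu^{-1/2}\lesssim1+\ell(p)$ by (2) and (6), we conclude that $1+\ell(p)\gtrsim\Lambda$.

If $t>\pi$, then $\mu\lesssim\varepsilon$, so $\Lambda\lesssim\nu^{-1/2}\lesssim\mu^{-1/2}$. Long even cycles with constant scores then already suffice. ∎

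*Proof of Proposition 3.3.* The upper bound is Proposition 3.1. For the lower bound, assume $b\le1$ by Lemma A.1, and scale so that $\max p=1$ and $p(b)=\varepsilon=1/\kappa_p$. We may assume that $\varepsilon/b$ is below any prescribed constant, since otherwise the claim is trivial.

One of the intervals $[\frac12,\frac58]$ and $[\frac78,1]$ is at distance at least $\frac18$ from $b$. By equivalence of norms, it contains a point $a$ with $p(a)\gtrsim1$. Take the path with unit weights, and add loops so that even nodes have degree $2/a$ and odd nodes have degree $2/b$. Give them scores $1+\varepsilon$ and $\varepsilon$ respectively. Then (7) holds with $\tau=2$, and in an orthonormal basis starting with $\mathbf e$,

$$\Delta_\theta=\begin{pmatrix}a&-\gamma\\-\bar\gamma&b\end{pmatrix},\qquad|\gamma|^2=ab\cos^2(\theta/2).$$

At $\theta=\pi$ we get $\Gamma(\pi)\le1/p(a)\le C_1$.

At $\theta=\pi+t$, the eigenvalue $\lambda$ nearest to $b$ satisfies $|\lambda-a|\ge\frac18$ and $|\lambda-b|=|\gamma|^2/|\lambda-a|$. Its spectral weight for $\mathbf e$ is $|\gamma|^2/(|\gamma|^2+(\lambda-a)^2)\gtrsim|\gamma|^2$. Since $p'(b)=0$, we have $p(\lambda)\le\varepsilon+C|\gamma|^4$. Therefore

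$$\Gamma(\pi+t)\gtrsim\frac{|\gamma|^2}{\varepsilon+|\gamma|^4},\qquad|\gamma|^2\asymp bt^2 .$$

Take $t=C_2\sqrt{\varepsilon/b}$ with $C_2$ large. When $\varepsilon/b$ is small enough, $t\le\pi$ and $|\gamma|^4\le\varepsilon$, so $\Gamma(\pi+t)\ge2C_1+1$. Lemma A.6 gives $1+\ell(p)\gtrsim\sqrt{b\,\kappa_p}$. ∎
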